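\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath}
\usepackage{cite}
\usepackage{enumitem}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\Cyc}{Cyc}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\cov}{cov}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}
\title{Size of Minimal Conflicts and Complexity of Verifying Nonblockingness with Few Shared Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modular nonblockingness is hard to verify if there are many components. We determine how much it helps if the components are small. We consider nonblocking deterministic automata with at most $m$ states each, a fixed number of shared events, and any number of local events. With one shared event, the largest minimal blocking system has $\Theta(m^2)$ components, and nonblockingness can be verified in time $2^{O(m^2)}$ times a polynomial. With two or more shared events, it has $2^{(1/4+o(1))m^2}$ components, and the time factor becomes $2^{2^{(1/4+o(1))m^2}}$. Under the exponential time hypothesis, neither the order $m^2$ in the first time bound nor the constant $1/4$ in the second can be improved.
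\end{abstract}

\section{Introduction}
A parallel composition of nonblocking automata may be blocking, in which case the automata are said to be in conflict. To decide whether this happens is PSPACE-complete~\cite{RohloffL05}. Masopust~\cite{Masopust} studied two restrictions of the problem. He determined the space complexity if the number of components is bounded, and he showed that the problem stays NP-hard if only one event is shared, such as the clock tick of timed discrete event systems~\cite{BrandinW94}.

Models often consist of many small components. We therefore leave the number of components free and bound the number $m$ of states of each of them, together with the number $k$ of shared events. Two questions arise. How many components can be needed to cause a conflict? And how does the cost of verification depend on $m$?

Let $h_k(m)$ be the largest number of components of a blocking system all of whose proper subsystems are nonblocking. Theorem~\ref{conf1} shows that
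\[
  \Bigl(\frac{9}{4\pi^2}-o(1)\Bigr)m^2 \le h_1(m)\le \Bigl(\frac{3}{\pi^2}+o(1)\Bigr)m^2 ,
\]
and Theorem~\ref{conf2} shows that, for every fixed $k\ge2$,
\[
  \log_2 h_k(m)= m^2/4\pm O(m\log m)\,.
\]
Thus the second shared event turns a quadratic bound into an exponential one, while further shared events do not change the leading term of the exponent. Theorems~\ref{time2} and~\ref{time1} give verification algorithms whose time is, roughly, exponential in $h_k(m)$, and matching lower bounds under the exponential time hypothesis. For $k\ge2$, we also obtain a matching lower bound on space that needs no hypothesis. As a by-product, the one-shared-event problem is coNP-hard. Hence its membership in NP, stated in~\cite[Theorem~8]{Masopust}, fails unless $\mathrm{NP}=\mathrm{coNP}$; see Remark~\ref{gap}.

The closest results we know concern the intersection of automata over a common alphabet~\cite{Kozen77}. Wareham~\cite{Wareham} studied its parameterized complexity, including the tractable case where both the states and the alphabet are bounded; our upper bound for $k\ge2$ likewise deletes duplicates. Wehar~\cite{Wehar14,Wehar25} simulated space $n$ by binary automata with $O(\log n)$ states and applied the space hierarchy theorem. In terms of $m$, this gives a space bound of $2^{\Omega(m)}$. We follow his scheme, but use local events to get down to $(2+o(1))\sqrt{\log_2 n}$ states. Storing a matrix in the transitions of an automaton is familiar from counting the languages of nondeterministic automata~\cite{DKS02}.

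For one shared event, we encode truth values by residues modulo primes as in~\cite{StockmeyerM73,Masopust}. The upper bound on $h_1(m)$ adapts an argument of Aharoni and Holzman on irredundant families of subcubes, see~\cite{Ellis}. The lower bound is an arithmetic analogue of the principal families described there and of Lee's large minimal unsatisfiable formulae~\cite{Lee09}. We are not aware of an earlier study of $h_k(m)$.

\section{Preliminaries}
We use the standard notions of supervisory control~\cite{CL08} and of complexity theory~\cite{papadimitriou}. Logarithms are binary, and $[n]=\{1,\ldots,n\}$.

A {\em deterministic finite automaton\/} (DFA) $\A$ has a partial transition function, a generated language $L(\A)$, and a marked language $L_m(\A)$. It is {\em nonblocking\/} if $\overline{L_m(\A)}=L(\A)$, that is, if a marked state can be reached from every reachable state. In the {\em parallel composition\/} $\|_{i=1}^n\A_i$, an event is executed simultaneously by all DFAs that have it in their alphabets, and a state is marked if all its coordinates are.

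A {\em system\/} is a finite nonempty sequence of nonblocking DFAs, called {\em components}, all states of which are reachable. It is (non)blocking if its composition is. A {\em subsystem\/} is a nonempty subsequence. An event is {\em shared\/} if it belongs to at least two alphabets. A {\em $(k,m)$-system\/} has at most $k$ shared events and at most $m$ states in each component. The length of its encoding is denoted by $N$.

A {\em minimal conflict\/} is a blocking system with no blocking proper subsystem, and $h_k(m)$ is the supremum of the numbers of components of minimal conflicts among $(k,m)$-systems. Every blocking system contains a minimal conflict. Hence $h_k(m)$ is the least $h$ such that a $(k,m)$-system is nonblocking whenever all its subsystems with at most $h$ components are. This test is only sufficient, since a nonblocking system may have a blocking subsystem.

\begin{example}\label{parity}
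The bound on shared events is necessary. Let $n\ge2$, and let the event $e_v$, $1\le v<n$, belong to the DFAs $\B_v$ and $\B_{v+1}$. Each $\B_i$ has two states and counts the occurrences of all its events together modulo two. The DFA $\B_1$ marks the odd count, and the others mark the even count. In a string marked by $\B_1,\ldots,\B_{n-1}$, each of $e_1,\ldots,e_{n-1}$ occurs an odd number of times, so $\B_n$ does not mark it. If $\B_j$ is omitted, the remaining DFAs mark $e_1\cdots e_{j-1}$. Every subsystem returns to its initial state by repeating the string read so far. Hence we have a minimal conflict of $n$ two-state components.
\hfill\IEEEQEDopen
\end{example}

The {\em exponential time hypothesis\/} (ETH) states that, for some $\delta>0$, satisfiability of 3-cnf formulae with $\nu$ variables is not decidable in time $O(2^{\delta\nu})$. It implies that formulae with $\nu$ variables and $\mu$ clauses cannot be decided in time $2^{o(\nu+\mu)}$~\cite{IPZ01}. The space hierarchy theorem gives $\mathrm{NSPACE}(n^{1-\epsilon})\subsetneq\mathrm{NSPACE}(n)$ for $0<\epsilon<1$~\cite{Immerman88}. The number of partial orders on $[m]$ is $2^{m^2/4+O(m)}$~\cite{KR75}.

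A {\em cover\/} is a finite set of residue classes whose union is $\Z$; the moduli may repeat. A {\em private point\/} of a class is an element of it that lies in no other class of the cover. A cover is {\em minimal\/} if all its classes have private points. For Euler's function $\varphi$, we have $\Phi(m)=\sum_{d\le m}\varphi(d)=(3/\pi^2+o(1))m^2$. By Mertens' theorem, the sum of the reciprocals of the prime powers up to $x$ is $\ln\ln x+\mathrm{const}+o(1)$; see~\cite{HW} for both facts. Finally, $\mathrm{lcm}(1,\ldots,\kappa)\ge2^\kappa$ for $\kappa\ge7$~\cite{Nair82}.

\section{Minimal Conflicts and Complexity of Nonblockingness}
Let $(\A_i)_{i=1}^n$ be a $(k,m)$-system. Let $\Sigma_s$ be its set of shared events, filled up by new events to size $k$; all other events are {\em local}. If a component lacks an event of $\Sigma_s$, we add the event as a self-loop in every state. This does not affect the nonblockingness of any subsystem.

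Let $P$ be the projection to $\Sigma_s^*$. For $u\in\Sigma_s^*$, let $R_i(u)$ be the set of states that $\A_i$ reaches under strings with projection $u$. Let $K_i(q)$ be the projection of the language marked by $\A_i$ from state $q$.

\begin{lemma}\label{basic}
The system is blocking iff there are $u\in\Sigma_s^*$ and states $q_i\in R_i(u)$ such that $\bigcap_{i=1}^nK_i(q_i)=\emptyset$.
\end{lemma}
\begin{IEEEproof}
Since the local alphabets are disjoint, strings of the components can be merged to a string of the composition iff they have the same projection. Hence $(q_1,\ldots,q_n)$ is reachable iff there is $u$ with $q_i\in R_i(u)$ for all $i$, and a marked state is reachable from it iff the languages $K_i(q_i)$ intersect.
\end{IEEEproof}

\subsection{Two or More Shared Events}
For the upper bound, we observe that local events matter only through the reachability relation they generate.

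\begin{lemma}\label{kernel}
Let $k$ be fixed. Every $(k,m)$-system has a subsystem with at most $2^{m^2/4+O(m\log m)}$ components that is blocking iff the system is.
\end{lemma}
\begin{IEEEproof}
Number the states of each component. Its {\em type\/} consists of the number of states, the initial and marked states, the transitions under $\Sigma_s$, and the preorder ``$q'$ is reachable from $q$ under local events.'' The type determines $R_i$ and $K_i$. A preorder is a partition with a partial order on its blocks. Hence the number of types is at most
\[
  m^2\, 2^m (m+1)^{km}\, m^m\, 2^{m^2/4+O(m)}=2^{m^2/4+O(m\log m)}\,.
\]
Keep $m$ components of each type, or all of them if there are fewer. Suppose that $u$ and $(q_i)_i$ satisfy Lemma~\ref{basic} for the system. The components of one type use at most $m$ different states $q_i$. Distribute these states over the kept components of that type so that each is used. The intersection does not change, so the subsystem is blocking. Conversely, a witness for the subsystem extends to the system: give each deleted component the state of a kept component of its type.
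\end{IEEEproof}

The lower bound stores an $r\times r$ binary matrix in the local transitions between two rows of about $r$ states. The difficulty is that a component cannot remember even one bit while it consults the matrix, because this would double the rows and spoil the constant $1/4$. We let it forget its state and recover it from the input afterwards.

Fix a finite set of {\em control symbols}, some of which are called {\em tags}. A {\em cell\/} is a pair of positive integers. A {\em tester\/} with {\em matrix\/} $M\subseteq[r]^2$ is a nondeterministic finite automaton $\T$ with one initial state that reads strings of control symbols and cells. It has three kinds of moves:
\begin{enumerate}
\item transitions that read one control symbol or nothing;
\item transitions that read an arbitrary cell;
\item {\em probes}. There is a set of calling states and a single partial map $\rho$ from tags to states. From a calling state, $\T$ may read a string $xf$, where $x\in M$ and $f$ is a tag, and go to $\rho(f)$.
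\end{enumerate}
The target of a probe thus depends only on the tag. The {\em size\/} of $\T$ is the number of its states and transitions of the first two kinds.

\begin{lemma}\label{tester}
To every tester $\T$ of size $s$ that accepts some string, one can assign a nonblocking DFA $\A(\T)$ with $2r+O(s)$ states, over $\{a,b\}$ and its own local events, with the following property. A system of such DFAs is nonblocking iff their testers accept a common string.
\end{lemma}
\begin{IEEEproof}
Add a new control symbol $\#$. Encode the $j$th control symbol by $ab^j$ and the cell $(i,j)$ by $a^{i+1}b^j$, and let $\eta$ be the resulting morphism. Below, each {\em local transition\/} is labeled by a new event.

The DFA $\A(\T)$ contains the states of $\T$, and its marked states are the accepting states of $\T$. A transition of $\T$ from $q$ to $q'$ that reads nothing becomes a local transition. One that reads a control symbol $\sigma$ becomes a local transition from $q$ to a new path that spells $\eta(\sigma)$ and ends in $q'$. One that reads an arbitrary cell becomes a new four-state DFA for $aa^+b^+$, entered from $q$ and left to $q'$ by local transitions.

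All probes share two paths
\[
 \alpha_0\xrightarrow{a}\alpha_1\xrightarrow{a}\cdots\xrightarrow{a}\alpha_{r+1},
 \qquad
 \gamma_r\xrightarrow{b}\cdots\xrightarrow{b}\gamma_0\,.
\]
There are local transitions from each calling state to $\alpha_0$, and from $\alpha_{i+1}$ to $\gamma_j$ for each $(i,j)\in M$. Whenever $\rho(f)$ is defined, a local transition leads from $\gamma_0$ to a new path that spells $\eta(f)$ and ends in $\rho(f)$. The walks from $\alpha_0$ to $\gamma_0$ within these two paths project exactly to the strings $\eta(x)$ with $x\in M$.

Finally, add an initial state $\omega$ with self-loops under $a$ and $b$. A local transition leads from $\omega$ to a new path that spells $b\,\eta(\#)$ and ends in the initial state of $\T$. From every other state, add a local transition to $\omega$. Delete the unreachable states. The result is deterministic and has $2r+O(s)$ states. Considering the last visit of $\omega$, we get
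\[
  P(L_m(\A(\T)))=\{a,b\}^*\,b\,\eta(\#)\,\eta(L_m(\T))\,.
\]

Each component can always return to $\omega$ on its own. Hence $\A(\T)$ is nonblocking, and a system of such DFAs is nonblocking iff the displayed languages intersect. They do if the testers accept a common string. Conversely, cut a string of the intersection in the middle of every factor $ba$. All codes are in $a^+b^+$, and $\#$ does not occur in $L_m(\T)$. Therefore the pieces after the last piece $\eta(\#)$ encode a string accepted by every tester.
\end{IEEEproof}

We now use matrices as addresses. Fix a number $c$ and a finite set $\Delta$. A {\em chain\/} of length $n\ge2$ is a sequence of DFAs $\B_1,\ldots,\B_n$ with states in $[c]$ and with nonempty marked languages. Its events are the pairs $(v,d)\in[n-1]\times\Delta$, and $(v,d)$ belongs exactly to the alphabets of $\B_v$ and $\B_{v+1}$. The DFAs $\B_i$ may be blocking.

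\begin{lemma}\label{compress}
Let $(\B_i)_{i=1}^n$ be a chain, and let $r$ be even with $\binom{r^2}{r^2/2}\ge n$. There is a $(2,2r+O(\log r))$-system, containing distinct components $\A_1,\ldots,\A_n$ among others, such that:
\begin{enumerate}[label=(\roman*)]
\item the system is nonblocking iff $L_m(\|_{i=1}^n\B_i)\neq\emptyset$;
\item if $L_m(\|_{i\neq j}\B_i)\neq\emptyset$, then every subsystem without $\A_j$ is nonblocking.
\end{enumerate}
It can be constructed in time $2^{O(r^2)}$ and work space $r^{O(1)}$. The hidden constants depend only on $c$ and $\Delta$.
\end{lemma}
\begin{IEEEproof}
Let $H_1,\ldots,H_n$ be the lexicographically first $n$ subsets of $[r]^2$ of size $r^2/2$. None of them contains another one. The tags are the elements of $W=\{0,1\}\times[c]\times\{=,\neq\}$, and the other control symbols are $0$, $1$, and the elements of $\Delta$.

A {\em position\/} is a pair $z=(f,x)\in W\times[r]^2$. List the positions as $z_1,\ldots,z_L$ so that those with the same tag are consecutive. Give them distinct binary names $\langle z\rangle$ of a common length $\lambda=O(\log r)$, whose first $\lceil\log|W|\rceil$ bits identify the tag. An {\em item\/} for $z=(f,x)$ is a string $\langle z\rangle\,\beta\,x\,f$ with a {\em bit\/} $\beta\in\{0,1\}$. A {\em block\/} consists of items for $z_1,\ldots,z_L$, in this order, followed by a symbol of $\Delta$. It is determined by this symbol and by the sets
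\[
  X_f=\{x\mid\text{the item for $(f,x)$ has bit }1\},\qquad f\in W\,.
\]
The {\em code\/} of the event $(v,d)$ is the block that ends with $d$ and has $X_f=H_{v+s}$ for every tag $f$ with first coordinate $s$.

We first construct {\em format testers\/} of size $O(\lambda)$ whose common strings are exactly the sequences of codes, including the empty one. Each group is described only on the strings accepted by the preceding groups. Fix a tag $f_0$ with first coordinate $0$.

\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item One tester accepts $(I^+\Delta)^*$, where $I$ is the set of strings made of $\lambda+1$ bits, an arbitrary cell, and a tag. Another one checks that each factor from $I^+\Delta$ starts with $\langle z_1\rangle$.

\item For each $z_t=(f,x)$, a tester with matrix $\{x\}$ compares every name with $\langle z_t\rangle$. If they agree, it reads the bit and probes $xf$, with $\rho$ defined only on $f$. It then requires the name $\langle z_{t+1}\rangle$ if $t<L$, and a symbol of $\Delta$ if $t=L$.

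\item For each $U\subseteq[r]^2$ containing none of $H_1,\ldots,H_{n-1}$, a tester with matrix $[r]^2\setminus U$ checks that $X_{f_0}\not\subseteq U$ in every block. It guesses an item with tag $f_0$ and bit $1$ and probes it.

\item For each $v<n$ and each position $z$, a tester with matrix $H_v$ guesses and checks, in every block, one of two alternatives. The first is $H_v\not\subseteq X_{f_0}$, checked by probing an item with tag $f_0$ and bit $0$. The second is that the item named $\langle z\rangle$ has the same bit as in the codes of the events $(v,d)$; this bit does not depend on $d$.
\end{enumerate}

The strings that pass (F1) and (F2) are the sequences of blocks. The code of $(v',d)$ has $X_{f_0}=H_{v'}$, so it passes (F3). It passes (F4) by the first alternative if $v\ne v'$, and by the second if $v=v'$. Conversely, a block that passes (F3) has $X_{f_0}\supseteq H_v$ for some $v<n$, for otherwise it fails for $U=X_{f_0}$. For this $v$, the first alternative of (F4) is false. Hence all its bits are those of a code.

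Next, we construct a tester $\T_i$ with matrix $H_i$ that simulates $\B_i$ on sequences of codes. Between two blocks, it holds a state $q$ of $\B_i$; it starts with the initial state and accepts with the marked ones. It reads the next block along one of three branches.
\begin{itemize}
\item In branch $s\in\{0,1\}$, it probes every item with tag $(s,q,=)$ and bit $1$. On the code of $(v,d)$, this succeeds iff $H_{v+s}\subseteq H_i$, that is, iff $v=i-s$. It then reads $d$ and performs the transition of $\B_i$ from $q$ under $(i-s,d)$, and fails if there is none.
\item In the third branch, it probes one item with bit $0$ for each of the tags $(0,q,\neq)$ and $(1,q,\neq)$. This is possible iff $H_i\not\subseteq H_v$ and $H_i\not\subseteq H_{v+1}$, that is, iff $(v,d)$ is not an event of $\B_i$. It ends the block in $q$.
\end{itemize}
The tester learns the tag of an item from its name, and it skips the items it does not probe. Each tag is probed at only one place of one branch of one state $q$. We let $\rho$ return to the point just after this place. There are at most $3c$ branches, each of size $O(\lambda)$. Thus $\T_i$ has size $O(\log r)$, and it accepts the code of a string $w$ iff $\B_i$ marks the projection of $w$ to its alphabet. In particular, it accepts some string.

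Apply Lemma~\ref{tester} to all format testers and all $\T_i$, and put $\A_i=\A(\T_i)$. For nonempty $J\subseteq[n]$, the format testers and $(\T_i)_{i\in J}$ accept a common string iff $L_m(\|_{i\in J}\B_i)\ne\emptyset$. This gives (i) and (ii). The construction enumerates subsets of $[r]^2$ in a constant number of nested loops and outputs one DFA at a time, which gives the bounds on time and space.
\end{IEEEproof}

\begin{thm}[Minimal conflicts with $k$ shared events]\label{conf2}
For every fixed $k\ge2$, $\log h_k(m)=m^2/4\pm O(m\log m)$.
\end{thm}
\begin{IEEEproof}
The upper bound follows from Lemma~\ref{kernel}.

For the lower bound, apply Lemma~\ref{compress} to the chain of Example~\ref{parity} with $n=\binom{r^2}{r^2/2}$. We choose an even $r=m/2-O(\log m)$ for which all components have at most $m$ states. The system is blocking by (i), and each of its blocking subsystems contains all of $\A_1,\ldots,\A_n$ by (ii). Hence $h_k(m)\ge n\ge2^{r^2}/(r^2+1)=2^{m^2/4-O(m\log m)}$.
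\end{IEEEproof}

The same quantity governs the cost of verification, also for algorithms that do not inspect subsystems.

\begin{thm}[Nonblockingness with $k$ shared events]\label{time2}
Fix $k\ge2$. Nonblockingness of $(k,m)$-systems is decidable in nondeterministic space $O(S+\log N)$, and in deterministic time $2^{S}N^{O(1)}$, where $S=2^{m^2/4+O(m\log m)}$. Let $0<\epsilon<1/4$ and $S'=2^{(1/4-\epsilon)m^2}$. The problem is not decidable in nondeterministic space $S'N^{o(1)}$. Under ETH, it is not decidable in deterministic time $2^{O(S')}N^{O(1)}$.
\end{thm}
\begin{IEEEproof}
For the upper bounds, compute the types of Lemma~\ref{kernel} one at a time and store at most $m$ copies of each. Turn each stored copy into a DFA with one local transition for every pair of its preorder. These DFAs, as well as a state of their composition, take $2^{m^2/4+O(m\log m)}$ bits. The composition can be tested explicitly in time exponential in this quantity, or on the fly in nondeterministic space linear in it~\cite[Theorem~6]{Masopust}, \cite{Immerman88}.

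For the lower bounds, take any language in $\mathrm{NSPACE}(n)$. It is accepted by a nondeterministic one-tape machine that stays on the $n$ squares holding the input and two end markers. We may assume that the head moves in each step and that a first step is always possible.

Let $\Delta$ be the set of instructions. The DFA $\B_i$ stores the symbol in square $i$ and, if the head is there, the state of the machine. The event $(v,d)$ means that the head crosses the border of squares $v$ and $v+1$ by instruction $d$. The square it leaves checks that it holds the head and that $d$ applies, and rewrites its symbol. The square it enters records the new state. A state of $\B_i$ is marked unless it holds a nonaccepting state of the machine. This is a chain whose $c$ and $\Delta$ depend only on the machine, and its composition marks a string iff the input is accepted.

Apply Lemma~\ref{compress} with the least admissible $r$, which is $\sqrt{\log n}+O(1)$. We obtain a reduction to nonblockingness that works in polynomial time and polylogarithmic space, with
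\[
  N=n^{O(1)},\qquad m=2\sqrt{\log n}+O(\log\log n)\,.
\]
Thus $S'=n^{1-4\epsilon+o(1)}$. Suppose that space $S'N^{o(1)}$ suffices. Recomputing the output of the reduction on demand, we accept the language in nondeterministic space $O(n^{1-\epsilon})$. Since the language was arbitrary, this contradicts the hierarchy theorem.

Finally, satisfiability of 3-cnf formulae is in $\mathrm{NSPACE}(n)$, and a formula with $\nu$ variables and $\mu$ clauses has length $n=O((\nu+\mu)\log(\nu+\mu))$. Time $2^{O(S')}N^{O(1)}$ would decide it in time $2^{O(n^{1-\epsilon})}=2^{o(\nu+\mu)}$, contrary to ETH.
\end{IEEEproof}

\begin{remark}
The class $\mathrm{NSPACE}(n)$ contains PSPACE-complete problems. Hence modular nonblockingness is PSPACE-complete even for two shared events and components with $O(\sqrt{\log N})$ states.
\end{remark}

\subsection{One Shared Event}
Let now $\Sigma_s=\{a\}$. We call $a$ the {\em tick\/} and write $R_i(t)$ for $R_i(a^t)$. There are still $2^{m^2/4\pm O(m\log m)}$ types, but a conflict that does not stop the clock depends only on the long-term behavior of the components.

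A state of a component is {\em stuck\/} if no string generated from it contains a tick. It is {\em late\/} if no marked state is reachable from it under local events alone. Since the component is nonblocking, no state is both.

A {\em terminal class\/} of a DFA is a strongly connected set of states that no transition leaves. Let $C$ be a terminal class of $\A_i$ that contains a tick transition, and let $F$ be the nonempty set of its marked states. Let $p$ be the greatest common divisor of the numbers of ticks on the closed walks in $C$. Some simple cycle contains a tick, so $1\le p\le m$. As usual for strongly connected graphs, there is a map $\theta\colon C\to\Z/p\Z$ such that the number of ticks on every walk from $q$ to $q'$ is congruent to $\theta(q')-\theta(q)$, and all sufficiently large numbers of this class occur. For $q\in C\cap R_i(s)$, we call
\[
  B=\{t\in\Z\mid \theta(q)+t-s\notin\theta(F)\}
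\]
a {\em pattern\/} of $\A_i$. Having reached $q$ after $s$ ticks, the component cannot be marked after $t$ ticks in total if $t\in B$, and it can for all large $t\notin B$. The set $B$ is a union of classes modulo $p$, and $B\neq\Z$. It does not change if we move on from $q$ and update $s$. A graph search gives $p$ and $\theta$, and a search of $\A_i$ with a tick counter modulo $p$ then gives all patterns in polynomial time.

\begin{lemma}\label{structure}
A $(1,m)$-system is blocking iff at least one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item There are $t$ and $i\neq j$ such that $R_i(t)$ contains a stuck state, $R_j(t)$ contains a late state, and $R_l(t)\neq\emptyset$ for all $l$.
\item One can choose a pattern of each component so that the union of the chosen patterns is $\Z$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
If (a) holds, the composition reaches a state in which $\A_j$ needs a tick and $\A_i$ never allows one. If (b) holds, lead each component to a state that defines its pattern, and continue until all have made the same number of ticks. The resulting state is reachable. Every later time lies in some pattern, so no marked state is reachable from it.

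Conversely, a blocking composition has a reachable terminal class $Y$ without marked states. Every state of $Y$ has a late coordinate, since otherwise local events lead to a marked state. If a state of $Y$ also has a stuck coordinate, then (a) holds.

Assume that none has. Then, in every state of $Y$, every component can enable the tick by local moves. Hence every transition of $\A_i$ from the $i$th coordinate of a state of $Y$ can be performed inside $Y$. The set of these coordinates is therefore closed under the transitions of $\A_i$. It is strongly connected because $Y$ is, and it contains a tick transition. Take a state of $Y$, reached after $s$ ticks, and the patterns defined by its coordinates. Suppose that some integer lies in none of them. By periodicity, there are arbitrarily large such integers $t$, and all components can then be marked after exactly $t$ ticks. This contradicts the choice of $Y$, so (b) holds.
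\end{IEEEproof}

Let $B\neq\Z$ be a union of classes modulo $d$. By $\Cyc(B)$ we denote the DFA that counts ticks modulo $d$ and marks the residues outside $B$. The DFA $\Ch(B,B')$ has a nonmarked initial state, from which two local events lead to the initial states of $\Cyc(B)$ and $\Cyc(B')$. Both DFAs are nonblocking and have no stuck states. The only pattern of the first is $B$, and the patterns of the second are $B$ and $B'$.

\begin{example}
The classes $0\bmod2$, $0\bmod3$, $1\bmod4$, $5\bmod6$, and $7\bmod12$ form a cover with private points $2$, $3$, $1$, $11$, and $7$. By Lemma~\ref{structure}, their five cycles form a minimal conflict.
\hfill\IEEEQEDopen
\end{example}

The classes modulo $m$ give a minimal conflict of $m$ components. We now show that a single cover can need a constant fraction of all classes with moduli up to $m$.

\begin{lemma}\label{cover}
For large $m$, one can construct in time $m^{O(1)}$ a cover $\C$ with moduli in $[2,m]$, and a set $\E\subseteq\C$ of at least $(9/(4\pi^2)-o(1))m^2$ classes with moduli in $(m/2,m]$, each of which has a private point in $\C$.
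\end{lemma}
\begin{IEEEproof}
The idea is that the residues of an integer modulo a few auxiliary primes select a modulus $d$, and that the integer is covered by auxiliary classes unless it lies in a class of $\E$ with modulus $d$.

Put $\Lambda=\lceil\log m\rceil$, $\kappa=\Lambda^2$, and $y=2^{\lceil\sqrt\Lambda\rceil}$. A prime is {\em small\/} if it is at most $\kappa^2$, and {\em auxiliary\/} if it is in $(y,2y]$. A {\em coordinate\/} is a prime power $q=p^e\le m/(2y)$ such that $p$ is not auxiliary, and $e=1$ unless $p$ is small. The {\em $q$-digit\/} of an integer $t$ is $\lfloor(t\bmod p^e)/p^{e-1}\rfloor$. We write $q\parallel d$ if $p^e\mid d$ and $p^{e+1}\nmid d$.

Let $\D$ be the set of integers $d\in(m/2,m]$ such that all $q\parallel d$ are coordinates. Any other integer of this interval is divisible by an auxiliary prime, by the square of a prime above $\kappa^2$, or by a prime power in $(m/(2y),m]$. The sum of the reciprocals of these divisors is $o(1)$, by Mertens' theorem and because $y\to\infty$ and $\log y=o(\log m)$. Thus only $o(m)$ integers are left out, and
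\begin{equation}\label{sum}
 \sum_{d\in\D}\varphi(d)=\Phi(m)-\Phi(m/2)-o(m^2)\sim\frac{9m^2}{4\pi^2}\,.
\end{equation}

We describe $d\in\D$ by $\Lambda^{O(1)}$ Boolean variables, called {\em guards}, in the manner of a Bloom filter~\cite{Bloom70}. There is a guard $g_q$ for each coordinate $q$ that is a power of a small prime, and a guard $g_{\ell,s}$ for all $0\le s<\ell\le\kappa$. The assignment $\beta_d$ makes $g_q$ true iff $q\parallel d$. It makes $g_{\ell,s}$ true iff some prime divisor of $d$ is congruent to $s$ modulo $\ell$.

For each coordinate, we call some values of the digit {\em idle\/} and attach a guard to each of them. If $q$ is a power of a small prime, the only idle value is $0$, with guard $g_q$. If $q=p>\kappa^2$, the idle values are $\ell=1,\ldots,\kappa$, and the guard of $\ell$ is $g_{\ell,\,p\bmod\ell}$. We claim that, for each coordinate $q$ and each $d\in\D$,
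\begin{equation}\label{guards}
 q\parallel d\iff\text{$\beta_d$ makes all guards attached to $q$ true.}
\end{equation}
Only the case $q=p>\kappa^2$ with $p\nmid d$ needs an argument. The product of $|p-p'|$ over the prime divisors $p'$ of $d$ is positive and less than $m^\Lambda\le2^\kappa\le\mathrm{lcm}(1,\ldots,\kappa)$. So some $\ell\le\kappa$ does not divide it, and hence divides none of its factors. The guard of $\ell$ is then false.

Given $m$, an assignment $\beta$ of the guards, and a claimed prime factorization of $d$, one can check in time $\Lambda^{O(1)}$ that the factorization is correct, $d\in\D$, and $\beta=\beta_d$; here we use that primality is in P~\cite{AKS04}. The Cook--Levin construction~\cite{papadimitriou} therefore yields a formula $\Psi$ in cnf, with $\Lambda^{O(1)}$ variables including the guards and with one to three literals per clause, that has the following property. An assignment of the guards extends to a satisfying assignment of $\Psi$ iff it is $\beta_d$ for some $d\in\D$. There are $\Theta(y/\log y)$ auxiliary primes, which exceeds every fixed power of $\Lambda$. So we can give each variable $g$ of $\Psi$ its own auxiliary prime $p_g$. An integer $t$ {\em makes $g$ true\/} if $p_g\nmid t$.

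The family $\C$ consists of the following classes.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item For each clause of $\Psi$, the classes of integers that falsify it, modulo the product of the primes of its variables.
\item For each coordinate $q$ and idle value $j$ with guard $g$, the classes modulo $qp_g$ of integers that have $q$-digit $j$ and make $g$ true.
\item For each $d\in\D$, the classes modulo $d$ of integers whose $q$-digit is not idle for any $q\parallel d$.
\end{enumerate}
All moduli are in $[2,m]$, since $(2y)^3\le m$ for large $m$, and the classes can be listed in time $m^{O(1)}$. Let $\E$ consist of the classes (C3).

To see that $\C$ is a cover, let $t$ avoid (C1) and (C2). Then $t$ satisfies $\Psi$, so it gives the guards the values $\beta_d$ for some $d\in\D$. For $q\parallel d$, all guards attached to $q$ are true by~\eqref{guards}, and so the $q$-digit of $t$ is not idle. Hence $t$ is in a class (C3).

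Now take a class of $\E$ with modulus $d$. It prescribes the $q$-digits for the prime powers $q\mid d$ and nothing else. By the Chinese remainder theorem and~\eqref{guards}, it contains an integer $t$ such that
\begin{itemize}
\item $t$ satisfies $\Psi$ and gives the guards the values $\beta_d$, and
\item for each coordinate $q\nmid d$, the $q$-digit of $t$ is an idle value whose guard is false under $\beta_d$.
\end{itemize}
Clearly, $t$ avoids (C1). It avoids the classes (C2) of a coordinate $q\nmid d$ by its choice, and those of $q\parallel d$ because the $q$-digit is not idle. Any other coordinate $q\mid d$ is a power of a small prime, and its only guard $g_q$ is false. Finally, let $t$ lie in a class (C3) with modulus $d'$. For $q\parallel d'$, the $q$-digit of $t$ is not idle, so $q\mid d$. Thus $d'\mid d$, and $d'=d$ because both are in $(m/2,m]$. Hence $t$ is a private point.

It remains to count. For $q\parallel d$, there are $\varphi(q)$ admissible residues modulo $q$ if $q$ is a power of a small prime, and $q-\kappa\ge(1-1/\kappa)\varphi(q)$ otherwise. Since $d$ has at most $\Lambda$ prime divisors, $\E$ has at least $(1-1/\Lambda)\varphi(d)$ classes with modulus $d$. The bound follows from~\eqref{sum}.
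\end{IEEEproof}

\begin{thm}[One-shared-event minimal conflicts]\label{conf1}
For $m\ge2$, $h_1(m)$ equals the largest size of a minimal cover with moduli in $[2,m]$. Moreover,
\[
  \Bigl(\frac{9}{4\pi^2}-o(1)\Bigr)m^2\le h_1(m)\le\Phi(m)\sim\frac{3}{\pi^2}\,m^2\,.
\]
\end{thm}
\begin{IEEEproof}
Denote the largest size by $\cov(m)$; clearly, $\cov(m)\ge2$. By Lemma~\ref{structure}, the cycles of the classes of a minimal cover form a minimal conflict, so $h_1(m)\ge\cov(m)$. Conversely, consider a blocking $(1,m)$-system. In case (a) of Lemma~\ref{structure}, the components $\A_i$ and $\A_j$ form a blocking subsystem. In case (b), split each chosen pattern into classes modulo its $p$. Since no pattern is $\Z$, the moduli are in $[2,m]$. Take a minimal subcover, and for each of its classes keep one component from which it came. These at most $\cov(m)$ components satisfy (b). Hence $h_1(m)=\cov(m)$.

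For the upper bound, the indicator functions of the classes of a minimal cover are linearly independent, as evaluation at private points shows. A function on $\Z$ with period $d$ is a linear combination of the functions $t\mapsto\zeta^t$ with $\zeta^d=1$. There are $\Phi(m)$ complex roots of unity of order at most $m$, so $\cov(m)\le\Phi(m)$.

For the lower bound, every minimal subcover of the cover $\C$ of Lemma~\ref{cover} contains $\E$.
\end{IEEEproof}

\begin{thm}[One-shared-event nonblockingness]\label{time1}
Nonblockingness of $(1,m)$-systems is decidable in time $2^{O(m^2)}N^{O(1)}$. With $m$ part of the input, the problem is coNP-hard, and under ETH it is not decidable in time $2^{o(m^2)}N^{O(1)}$.
\end{thm}
\begin{IEEEproof}
For the upper bound, we test the two conditions of Lemma~\ref{structure}. In (a), the requirement that all $R_l(t)$ be nonempty is preserved if $t$ decreases. So, for given $i$ and $j$, it suffices to try the least $t$ for which $R_i(t)\times R_j(t)$ contains a pair of a stuck and a late state. This $t$ is the length of a shortest path in a graph on pairs of states, so $t<m^2$. Thus (a) is decidable in polynomial time.

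For (b), represent a pattern by the set of its classes modulo its $p$. There are $m(m+1)/2$ classes with moduli up to $m$. For $i=1,\ldots,n$, compute the collection of all sets of classes that arise by choosing one pattern of each of $\A_1,\ldots,\A_i$. It has at most $2^{m(m+1)/2}$ members, and it is obtained from the previous collection by taking unions. Finally, a set of classes is a cover iff it covers $[m!]$.

For the lower bounds, take a 3-cnf formula. Replace the occurrences of each variable by new variables, tied together by a cycle of implications~\cite{Tovey84}. We get an equisatisfiable formula $\psi$ in which every literal occurs at most twice. The numbers $\nu$ and $\mu$ of its variables and clauses are linear in the original number of clauses.

Apply Lemma~\ref{cover} with a bound $m_0=O(\sqrt{\nu+\mu})$ on the moduli, chosen so that $m_0\ge4$ and $|\E|\ge4\nu+\mu+m_0$. All but at most $m_0$ classes of $\E$ can be grouped into pairs with equal moduli. We can therefore select distinct classes of $\E$ as follows: two classes $E_{\ell,1}$ and $E_{\ell,2}$ with the same modulus for each literal $\ell$, and a class $E_\gamma$ for each clause $\gamma$. The system consists of
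\begin{itemize}
\item $\Cyc(E)$ for each class $E\in\C$ that was not selected;
\item $\Ch(E_{x,1}\cup E_{x,2},\,E_{\neg x,1}\cup E_{\neg x,2})$ for each variable $x$;
\item for each literal $\ell$ and $j\in\{1,2\}$, the component $\Ch(E_{\ell,j},E_\gamma)$ if the $j$th occurrence of $\ell$ is in clause $\gamma$, and $\Cyc(E_{\ell,j})$ if there is no $j$th occurrence.
\end{itemize}
The moduli in $\E$ exceed two, so none of these sets is $\Z$. We have a $(1,2m_0+1)$-system without stuck states, constructed in polynomial time. The selected classes have private points in $\C$. Hence, by Lemma~\ref{structure}, the system is blocking iff the patterns can be chosen so that every selected class is one of the classes forming a chosen pattern.

If $\psi$ is satisfiable, let each variable choose the pair of its true literal. Let the component of $(\ell,j)$ choose $E_\gamma$ if $\ell$ is true and the occurrence exists, and $E_{\ell,j}$ otherwise. Then all selected classes are chosen.

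Conversely, suppose that all selected classes are chosen, and call a literal true if its variable chooses its pair. For each clause $\gamma$, the class $E_\gamma$ is chosen by the component of some occurrence $(\ell,j)$ in $\gamma$. Then $E_{\ell,j}$ must be chosen by the variable, so $\ell$ is true.

Thus the system is blocking iff $\psi$ is satisfiable, which proves coNP-hardness. Since $(2m_0+1)^2=O(\nu+\mu)$, time $2^{o(m^2)}N^{O(1)}$ would contradict ETH.
\end{IEEEproof}

\begin{remark}\label{gap}
In~\cite[Theorem~8]{Masopust}, the one-shared-event problem is stated to be NP-complete. The NP-hardness is not affected by our results, but by Theorem~\ref{time1}, membership in NP would imply $\mathrm{NP}=\mathrm{coNP}$. The membership proof tests the composition of the observers $P(\A_i)$, which loses the local choices. For instance, $\Ch(2\Z,2\Z+1)\,\|\,\Cyc(2\Z+1)$ is blocking by Lemma~\ref{structure}. The two observers generate $a^*$ and mark $a^*$ and $(aa)^*$, respectively, so their composition is nonblocking. We have not used that theorem.
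\end{remark}

\section{Conclusion}
For components that share only a clock, a conflict always shows in a subsystem of at most $\Phi(m)$ components, and this bound is asymptotically tight up to a factor of $4/3$. We do not know whether $h_1(m)/m^2$ converges. For a fixed number $k\ge2$ of shared events, deleting surplus copies of components of the same type already attains the optimal exponent $m^2/4$. In the worst case, no other verification method lowers this exponent in the space bound or, under ETH, in the time bound.

\begin{thebibliography}{99}
\bibitem{RohloffL05}
K.~Rohloff and S.~Lafortune, ``{PSPACE}-completeness of modular supervisory control problems,'' \emph{Discrete Event Dyn. Syst.}, vol.~15, pp. 145--167, 2005.

\bibitem{Masopust}
T.~Masopust, ``Complexity of verifying nonblockingness in modular supervisory control,'' \emph{IEEE Trans. Autom. Control}, vol.~63, pp. 602--607, 2018. Statements and theorem numbers refer to arXiv:1703.05011.

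\bibitem{BrandinW94}
B.~Brandin and W.~Wonham, ``Supervisory control of timed discrete-event systems,'' \emph{IEEE Trans. Autom. Control}, vol.~39, pp. 329--342, 1994.

\bibitem{Kozen77}
D.~Kozen, ``Lower bounds for natural proof systems,'' in \emph{FOCS}, 1977, pp. 254--266.

\bibitem{Wareham}
H.~T. Wareham, ``The parameterized complexity of intersection and composition operations on sets of finite-state automata,'' in \emph{CIAA 2000}, LNCS 2088, 2001, pp. 302--310.

\bibitem{Wehar14}
M.~Wehar, ``Hardness results for intersection non-emptiness,'' in \emph{ICALP}, 2014, pp. 354--362.

\bibitem{Wehar25}
M.~Wehar, ``Unconditional time and space complexity lower bounds for intersection non-emptiness,'' arXiv:2512.00297, 2025.

\bibitem{DKS02}
M.~Domaratzki, D.~Kisman, and J.~Shallit, ``On the number of distinct languages accepted by finite automata with $n$ states,'' \emph{J. Autom. Lang. Comb.}, vol.~7, pp. 469--486, 2002.

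\bibitem{StockmeyerM73}
L.~Stockmeyer and A.~Meyer, ``Word problems requiring exponential time: Preliminary report,'' in \emph{STOC}, 1973, pp. 1--9.

\bibitem{Ellis}
D.~Ellis, ``Irredundant families of subcubes,'' arXiv:1003.2960, 2010.

\bibitem{Lee09}
C.~Lee, ``On the size of minimal unsatisfiable formulas,'' \emph{Electron. J. Combin.}, vol.~16, 2009.

\bibitem{CL08}
C.~Cassandras and S.~Lafortune, \emph{Introduction to Discrete Event Systems}, 2nd~ed. Springer, 2008.

\bibitem{papadimitriou}
C.~Papadimitriou, \emph{Computational Complexity}. Addison-Wesley, 1994.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, pp. 512--530, 2001.

\bibitem{Immerman88}
N.~Immerman, ``Nondeterministic space is closed under complementation,'' \emph{SIAM J. Comput.}, vol.~17, pp. 935--938, 1988.

\bibitem{KR75}
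D.~Kleitman and B.~Rothschild, ``Asymptotic enumeration of partial orders on a finite set,'' \emph{Trans. Amer. Math. Soc.}, vol. 205, pp. 205--220, 1975.

\bibitem{HW}
G.~H. Hardy and E.~M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th~ed. Oxford University Press, 2008.

\bibitem{Nair82}
M.~Nair, ``On Chebyshev-type inequalities for primes,'' \emph{Amer. Math. Monthly}, vol.~89, pp. 126--129, 1982.

\bibitem{Bloom70}
B.~Bloom, ``Space/time trade-offs in hash coding with allowable errors,'' \emph{Commun. ACM}, vol.~13, pp. 422--426, 1970.

\bibitem{AKS04}
M.~Agrawal, N.~Kayal, and N.~Saxena, ``PRIMES is in P,'' \emph{Ann. of Math.}, vol. 160, pp. 781--793, 2004.

\bibitem{Tovey84}
C.~Tovey, ``A simplified NP-complete satisfiability problem,'' \emph{Discrete Appl. Math.}, vol.~8, pp. 85--89, 1984.
\end{thebibliography}

\end{document}
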